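# On the last error of an estimator sequence: beyond independence, mixing and differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_\varepsilon$ be the last sample size at which an estimator misses its target by more than $\varepsilon$. Grønneberg and Hjort found the limit law of $\varepsilon^2N_\varepsilon$ for Hadamard-differentiable functionals of an iid sample. We prove a limit theorem for general estimator sequences, with any regularly varying rate of negative index, from hypotheses on finite stretches of data only. The observations may be any stationary ergodic sequence with one strong mixing coefficient below the maximal value $1/4$. The coefficients need not tend to zero, and no moment bounds are used. If all coefficients equal $1/4$, then $N_\varepsilon$ can grow arbitrarily fast, even for a bounded average obeying Donsker's theorem. We also find the sharp condition on mixing rate and envelope for convergence of the moments of $\varepsilon^2N_\varepsilon$. Applications include infinite variance, long memory and a cube root law for the Grenander estimator.

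## 1. Introduction and summary

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in a space $\mathcal X$, with law $\mathbb P$ and marginal distribution $P$. Let $\hat\theta_n=T_n(X_1,\dots,X_n)$ estimate a point $\theta$ of a normed space $\mathbb B$, and put

$$e_n=\|\hat\theta_n-\theta\|,\qquad N_\varepsilon=\sup\{n\ge1:e_n>\varepsilon\},$$

with $\sup\emptyset=0$. The study of $N_\varepsilon$ starts from the identity

$$\{N_\varepsilon\ge m\}=\Big\{\sup_{n\ge m}e_n>\varepsilon\Big\}.\tag{1}$$

An invariance principle describes the errors for $m\le n\le Km$ with $K$ fixed. The difficulty lies in the infinitely many later ranges of $n$, since error probabilities that tend to zero need not be summable.

For independent data, the subject was developed by Bahadur (1967), Robbins, Siegmund and Wendel (1968), Stute (1983) and Hjort and Fenstad (1992). Our starting point is Theorem 1 of Grønneberg and Hjort (2011). Take an iid sample, its empirical distribution $P_n$ indexed by a bounded Donsker class, and a Hadamard-differentiable (H-differentiable) map $\phi$. If $\hat\theta_n$ equals $\phi(P_n)$ up to a uniformly negligible remainder, that theorem gives

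$$\varepsilon^2N_\varepsilon\Rightarrow\sup_{0<s\le1}\|\dot\phi(\mathbb Z_s)\|^2\tag{2}$$

for a Kiefer–Müller process $\mathbb Z$. Hjort (2026) has recently treated averages of iid symmetric stable variables, and indicates extensions to domains of attraction and smooth functions of means.

For dependent data, suprema like the one in (1) appear in Yoshihara (1980) and in the work on confidence sequences by Gnettner and Kirch (2025), Ge and Liu (2026) and Kutta and Shao (2026). The last paper includes nonlinear parameters. In this literature the distant errors are controlled by a maximal inequality or a strong approximation. That tool is either assumed, or derived from moment conditions and quantitative bounds on the dependence.

We show that neither is needed for the limit law of $N_\varepsilon$. Let

$$\alpha(n)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge n)\big\}.$$

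Every sequence has $\alpha(n)\le1/4$. We require ergodicity and strict inequality for a single $n$. Theorem 1 then derives strong consistency and the limit law of $N_\varepsilon$ from the behaviour of the estimator on finite stretches of data. The maps $T_n$ need not be differentiable, or close to averages.

For H-differentiable functionals, Theorem 2 shows that an invariance principle on bounded time intervals is enough, whatever its limit process. This contains (2) and the stable law of Hjort (2026). It also covers fractional Gaussian noise with Hurst index $H>1/2$, which is not strongly mixing. For its empirical distribution function, in the supremum norm, we get

$$\varepsilon^{1/(1-H)}N_\varepsilon\Rightarrow\Big(\frac1{\sqrt{2\pi}}\sup_{s\ge1}\frac{|B_H(s)|}{s}\Big)^{1/(1-H)},\tag{3}$$

where $B_H$ is fractional Brownian motion.

These two theorems are proved in Section 2, and their main ingredient is a Borel–Cantelli lemma without summable probabilities. Section 3 adds convergence of moments. Section 4 shows that the conditions on $\alpha$ in Sections 2 and 3 cannot be relaxed, and Section 5 gives applications.

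## 2. Limit theorems

We use outer probabilities and weak convergence $\Rightarrow$ as in van der Vaart and Wellner (1996), cited as VW. The $X_i$ are the coordinates of $\mathcal X^{\mathbb Z}$, and either $\mathbb P$ is a product measure or $\mathcal X$ is standard Borel.

The measurable cover $Y^*$ of a function $Y$ of a finite block of coordinates can then be taken to depend on that block only. For product measures this is VW, Lemma 1.2.5. In the other case, replace a cover by its essential infimum under the conditional law of the remaining coordinates given the block. The result still dominates $Y$ and is almost surely no larger than the cover. For shifted blocks we use shifted versions. Recall also that $\mathbb P^*(Y>x)=\mathbb P(Y^*>x)$, and that covers are subadditive and commute with finite maxima (VW, Lemma 1.2.2).

Let $t_n>0$ be regularly varying with index $-r<0$, and put

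$$n_\varepsilon=\min\{n:t_n\le\varepsilon\},\qquad e(i,j)=\|T_{j-i}(X_{i+1},\dots,X_j)-\theta\|.$$

The general theorem has three hypotheses.

1. (*Dependence structure*) The sequence is ergodic, and $\alpha(g)<1/4$ for some $g\ge1$.
2. (*Window structure*) For some $\beta\ge0$,
$$\max_{0\le i<j\le n}\Big(\frac{j-i}n\Big)^\beta\big(e(i,j)\wedge1\big)=O_{\mathbb P^*}(t_n).$$
3. (*Limit structure*) For each integer $K\ge2$ there is a real random variable $U_K$ such that $t_m^{-1}\max_{m\le n\le Km}e_n\Rightarrow U_K$ as $m\to\infty$.

Call a collection of events $E(a,b]$, indexed by integers $a<b$, a *window family* if:

- $E(a,b]\in\sigma(X_{a+1},\dots,X_b)$;
- $E(a+1,b+1]$ is the shift of $E(a,b]$ by one time step;
- the event increases with the interval.

Under assumption 1, put $\kappa=\{1/4-\alpha(g)\}/5$. For an integer $w\ge1$, let $\nu(w)$ be the least integer with $(1+\kappa)^{\nu(w)}>w+1$, and set $\Lambda(w)=(2w^2)^{\nu(w)}$. Thus $\log\Lambda(w)=O(\log^2w)$ as $w\to\infty$.

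The next proof combines the recurrence argument of Kac (1947) with a pigeonhole choice of lengths, like the ball growing of Leighton and Rao (1999). Background on the condition $\alpha(g)<1/4$ is given by Bradley (2005).

**Lemma 1.** *Let assumption 1 hold and let $E_1,E_2,\dots$ be window families. Let $m_j\ge g$ and $w_j\ge1$ be integers with $\sum_j1/w_j<\infty$. If*

$$\mathbb P\big(E_j(0,\Lambda(w_j)m_j]\big)\le\kappa\quad\text{for all }j,$$

*then almost surely only finitely many of the events $E_j(0,m_j]$ occur.*

*Proof.* Discarding finitely many $j$, we may assume that $\sum_j1/w_j\le\kappa$.

*Step 1: choice of lengths.* Put $\Gamma_0=\emptyset$. Given $\Gamma_{j-1}$, let

$$\chi_j(n)=\mathbb P\big(E_j(0,n]\setminus\Gamma_{j-1}\big)+1/w_j.$$

The ratio of any two values of $\chi_j$ is at most $w_j+1$. Hence one of the numbers $(2w_j^2)^lm_j$ with $1\le l\le\nu(w_j)$, call it $n_j$, satisfies

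$$\chi_j(2w_j^2n_j)\le(1+\kappa)\chi_j(n_j).$$

Define

$$A_j=E_j(0,n_j],\qquad B_j=E_j(-2w_jn_j,-n_j],\qquad C_j=E_j(0,2w_j^2n_j],$$

and put $\Gamma_j=\Gamma_{j-1}\cup A_j$ and $u_j=\mathbb P(\Gamma_j)$. The hypothesis gives $u_j-u_{j-1}\le\kappa$. Since $A_i\subset C_i$ for every $i$,

$$\mathbb P\Big(\bigcup_{i\le j}C_i\Big)\le\sum_{i\le j}\mathbb P(C_i\setminus\Gamma_{i-1})\le\sum_{i\le j}\Big\{(1+\kappa)(u_i-u_{i-1})+\frac\kappa{w_i}\Big\}\le u_j+2\kappa.\tag{4}$$

*Step 2: recurrence.* For an event $A$ and an integer $t$, let $A'$ be the event that $A$ occurs but none of its shifts by $t,2t,\dots,wt$ does. The shifts of $A'$ by $0,t,\dots,wt$ are disjoint, so $\mathbb P(A')\le1/(w+1)$.

For $1\le l\le w_j$, the shift of $A_j$ by $-2ln_j$ is contained in $B_j$, and the shift of $B_j$ by $2lw_jn_j$ is contained in $C_j$. Therefore

$$\mathbb P(A_j\setminus B_j)\le1/w_j,\qquad\mathbb P(B_j\setminus C_j)\le1/w_j.\tag{5}$$

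*Step 3: comparison of past and future.* Let $\Gamma_j'=\bigcup_{i\le j}B_i$. By (4) and (5),

$$\mathbb P(\Gamma_j\cap\Gamma'_j)\ge u_j-\kappa,\qquad\mathbb P(\Gamma'_j)\le u_j+3\kappa.$$

The event $\Gamma_j'$ depends on coordinates with index at most $-g$, and $\Gamma_j$ on those with positive index. Hence $u_j-\kappa\le u_j(u_j+3\kappa)+\alpha(g)$, so that

$$u_j(1-u_j)\le\alpha(g)+4\kappa=\tfrac14-\kappa.$$

This says that $|u_j-1/2|\ge\sqrt\kappa>\kappa$. The sequence $u_j$ starts at zero and has steps of at most $\kappa$, so it stays below $1/2$. Thus $\mathbb P(\bigcup_jA_j)\le1/2$.

*Step 4: ergodicity.* Suppose that $E_j(0,m_j]$ occurs infinitely often with positive probability. By ergodicity there is, almost surely, a $t\ge0$ such that $E_j(t,t+m_j]$ occurs infinitely often. As $w_j\to\infty$, we have $n_j\ge2w_j^2m_j\ge t+m_j$ for large $j$. So $\bigcup_jA_j$ has probability one, contradicting Step 3. ∎

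**Lemma 2.** *Let assumptions 1 and 2 hold, and let $0\le r'<r$. There is an $m_0$ such that*

$$\lim_{x\to\infty}\ \sup_{m\ge m_0}\mathbb P^*\Big(\sup_{n\ge m}\,(n/m)^{r'}(e_n\wedge1)>xt_m\Big)=0.$$

*Proof.* Put

$$D(a,b]=\max_{a\le i<j\le b}(j-i)^\beta\big(e(i,j)\wedge1\big)^*.$$

For each $x$, the events $\{D(a,b]>x\}$ form a window family. Fix $r''\in(r',r)$. Assumption 2 and Potter's bound for regularly varying functions give $c_0$ and $m_0\ge g$ such that

$$\mathbb P\big(D(0,n]>c_0n^\beta t_n\big)\le\kappa,\qquad t_n\le2(n/m)^{-r''}t_m\qquad(n\ge m\ge m_0).$$

For $m\ge m_0$ and $j\ge1$, write $n(m,j)=\Lambda(j^2)2^jm$ and

$$G_{m,j}=\big\{D(0,2^jm]>c_0\,n(m,j)^\beta\,t_{n(m,j)}\big\}.$$

We claim that

$$\lim_{J\to\infty}\ \sup_{m\ge m_0}\mathbb P\Big(\bigcup_{j\ge J}G_{m,j}\Big)=0.\tag{6}$$

Otherwise there are $c>0$ and $m_1,m_2,\ldots\ge m_0$ with $\mathbb P(\bigcup_{j\ge2^k}G_{m_k,j})\ge c$ for all $k$. With probability at least $c$, the event $G_{m_k,j}$ then occurs for infinitely many pairs $(k,j)$ with $j\ge2^k$. But Lemma 1 applies to this countable set of pairs, with lengths $2^jm_k$ and weights $j^2$, because $\sum_k\sum_{j\ge2^k}j^{-2}<\infty$. This contradiction proves (6).

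Now work outside the union in (6), with $J\ge1$. Given $n\ge m$, take $j=\max\{J,\lceil\log_2(n/m)\rceil\}$, so that $n\le2^jm\le2^Jn$. Then

$$e_n\wedge1\le n^{-\beta}D(0,2^jm]\le2c_0\,2^{J\beta}\Lambda(j^2)^\beta\,2^{-r''j}\,t_m\le C\,2^{J\beta}(m/n)^{r'}t_m.$$

The last step uses $\log\Lambda(j^2)=o(j)$, and $C$ does not depend on $J$, $m$ or $n$. ∎

**Theorem 1.** *Let assumptions 1–3 hold.*

1. *Almost surely, $N_\varepsilon$ is finite for all $\varepsilon>0$, and $N_\varepsilon=O(\varepsilon^{-1/r'})$ for every $0<r'<r$.*
2. *As $K\to\infty$, $U_K$ converges in law to a finite variable $U$, and*
$$N_\varepsilon/n_\varepsilon\Rightarrow U^{1/r}\qquad\text{as }\varepsilon\to0^+.\tag{7}$$
3. *The limit (7) also holds for any sequence $\hat\theta_n+R_n$ with $\sup_{n\ge m}\|R_n\|=o_{\mathbb P^*}(t_m)$.*

*Proof.* Lemma 2 with $m=m_0$ gives $e_n=O(n^{-r'})$ almost surely. Taking rational $r'$ proves the first part.

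Let $V_m=t_m^{-1}\sup_{n\ge m}e_n$, and let $V_{m,K}$ be the variable in assumption 3. Lemma 2 with $r'=0$ gives $V_m=O_{\mathbb P^*}(1)$; the truncation at one is immaterial because $t_m\to0$. Moreover,

$$V_{m,K}\le V_m\le V_{m,K}+(t_{Km}/t_m)V_{Km},\qquad t_{Km}/t_m\to K^{-r}.$$

The $U_K$ are stochastically increasing, and by the left inequality they are uniformly tight. They therefore converge in law to a finite $U$. The right inequality gives, for each $\delta>0$,

$$\lim_{K\to\infty}\limsup_{m\to\infty}\mathbb P^*(V_m-V_{m,K}>\delta)=0.$$

Testing against bounded Lipschitz functions, we get $V_m\Rightarrow U$.

For $y>0$ take $m=\lceil yn_\varepsilon\rceil$. Regular variation gives $t_{n_\varepsilon}\sim\varepsilon$ and $\varepsilon/t_m\to y^r$. By (1),

$$\{N_\varepsilon\ge yn_\varepsilon\}=\{V_m>\varepsilon/t_m\}.$$

The inner and outer probabilities of this event tend to $\mathbb P(U>y^r)$ whenever $y^r$ is not an atom of $U$. This proves (7). The remainder in the third part changes $V_m$ by $o_{\mathbb P^*}(1)$ only. ∎

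We turn to functionals. Let $\mathcal F$ be a class of $P$-integrable functions with $\sup_{f\in\mathcal F}|f(x)-Pf|<\infty$ for each $x$. Then $S_n=n(P_n-P)$, with $S_0=0$, belongs to $\mathbb D=l^\infty(\mathcal F)$. Let $\phi$ take values in $\mathbb B$, and let its domain $\mathbb D_\phi\subset P+\mathbb D$ contain $P$ and all empirical distributions.

4. (*Invariance structure*) There is a process $(\mathbb Z_s)_{s\ge0}$ with càdlàg paths in a separable closed subspace of $\mathbb D$, almost surely continuous at $s=1$, such that $S_{\lfloor m\,\cdot\rfloor}/(mt_m)\Rightarrow\mathbb Z$ in the Skorokhod space $D([0,K],\mathbb D)$ for every integer $K\ge1$.
5. (*Differentiability structure*) There are a set $\mathbb D_0\subset\mathbb D$ and a continuous map $\dot\phi:\mathbb D_0\to\mathbb B$ such that
$$\{\phi(P+\tau_nh_n)-\phi(P)\}/\tau_n\to\dot\phi(h)$$
whenever $\tau_n\to0^+$, $h_n\to h\in\mathbb D_0$ and $P+\tau_nh_n\in\mathbb D_\phi$. The set $\mathbb D_0$ contains $0$ and, almost surely, $\mathbb Z_s/s$ and $\mathbb Z_{s-}/s$ for all $s\ge1$.

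The requirement on $\mathbb D_0$ makes the limit well defined, and is implicit in (2). As in Remark 2 of Grønneberg and Hjort (2011), $\dot\phi$ need not be linear.

**Theorem 2.** *Let $\hat\theta_n=\phi(P_n)$ and $\theta=\phi(P)$. Under assumptions 1, 4 and 5, all conclusions of Theorem 1 hold with*

$$U=\sup_{s\ge1}\|\dot\phi(\mathbb Z_s/s)\|.$$

*Proof.* There is a constant $L$ such that

$$\|\phi(P+h)-\phi(P)\|\wedge1\le L\|h\|\qquad\text{whenever }P+h\in\mathbb D_\phi.\tag{8}$$

If not, choose $h_n\ne0$ violating (8) with $L=n^2$, and put $\tau_n=n\|h_n\|<1/n$. Then $h_n/\tau_n\to0$, while the difference quotients along this sequence have norm above $n$. This contradicts assumption 5.

By (8) and assumption 4,

$$\max_{0\le i<j\le n}\frac{j-i}n\big(e(i,j)\wedge1\big)\le\frac{2L}n\max_{k\le n}\|S_k\|=O_{\mathbb P^*}(t_n).$$

So assumption 2 holds with $\beta=1$.

Assumption 3 is a sequential delta method; compare Volgushev and Shao (2014). Let $z_m$ be possible paths of $S_{\lfloor m\,\cdot\rfloor}/(mt_m)$ converging in $D([0,K],\mathbb D)$ to a path $z$ with the properties in assumptions 4 and 5. The closure $C$ of $\{z(s)/s:1\le s\le K\}$ is a compact subset of $\mathbb D_0$. Put

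$$C_m=\{(m/n)z_m(n/m):m\le n\le Km\}.$$

There are time changes $\lambda_m$ of $[0,K]$, tending uniformly to the identity, with $z_m-z\circ\lambda_m\to0$ uniformly. As $z$ is bounded and continuous at $1$, it follows that $C_m\to C$ in Hausdorff distance.

Thus every point of $C$ is a limit of points $h_m\in C_m$, and every sequence $h_m\in C_m$ is relatively compact with limit points in $C$. Assumption 5 now gives

$$\max_{h\in C_m}t_m^{-1}\|\phi(P+t_mh)-\phi(P)\|\to\max_{h\in C}\|\dot\phi(h)\|=\sup_{1\le s\le K}\|\dot\phi(z(s)/s)\|.$$

The same holds along subsequences, and the left side is $V_{m,K}$. The extended continuous mapping theorem (VW, Theorem 1.11.1) yields assumption 3 with $U_K=\sup_{1\le s\le K}\|\dot\phi(\mathbb Z_s/s)\|$. These variables increase to $U$. ∎

**Remark 1.** For iid data and a Donsker class, $\alpha(1)=0$, and assumption 4 holds with $t_n=n^{-1/2}$ and a Kiefer–Müller process (VW, Theorem 2.12.1). Since $s\mathbb Z_{1/s}$ is again a Kiefer–Müller process, Theorem 2 gives (2), with the same remainder condition as Grønneberg and Hjort (2011).

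**Remark 2.** The remainder can also be checked on finite samples. Suppose that $R_n$ is a statistic satisfying assumption 2 with target zero and with $o_{\mathbb P^*}(t_n)$ on the right. Then $\max_{m\le n\le Km}\|R_n\|=o_{\mathbb P^*}(t_m)$ for each $K$. Lemma 2 handles $n>Km$, so $\sup_{n\ge m}\|R_n\|=o_{\mathbb P^*}(t_m)$.

**Remark 3.** The moving starting point in assumption 2 is needed even for iid uniform data. Let $\theta=0$, let $\hat\theta_n=1\{X_n<1/k\}$ if $n=2^{2^k}$ with $k\ge1$, and let $\hat\theta_n=0$ otherwise. Take $t_n=n^{-1/2}$. Assumption 3 holds with $U_K=0$, and assumption 2 restricted to $i=0$ holds with $\beta=1$. Yet $N_{1/2}=\infty$ almost surely.

**Remark 4.** Let $\lambda>0$ be a continuity point of the law of $U^{1/r}$. By (7), the probability that the balls of radius $\varepsilon$ about $\hat\theta_n$ contain $\theta$ for all $n>\lambda n_\varepsilon$ tends to $\mathbb P(U^{1/r}\le\lambda)$. The sequential fixed-width sets of Grønneberg and Hjort (2011) therefore extend to the present setting.

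## 3. Moments of the last error

We stay with $\hat\theta_n=\phi(P_n)$ and now suppose that $\alpha(n)\to0$, which implies assumption 1. Let $\bar F$ be the measurable cover of $\sup_{f\in\mathcal F}|f-Pf|$, assumed integrable. For $0<u\le1$ and $x>0$ put

$$Q(u)=\inf\{t\ge0:P(\bar F>t)\le u\},\qquad\alpha^{-1}(u)=\min\{n\ge1:\alpha(n)\le u\},$$

$$R(u)=\alpha^{-1}(u)Q(u),\qquad\eta(x)=\frac1x\int_0^1Q(u)1\{R(u)>x\}\,du.$$

Write $\Delta(i,j)=\|S_j-S_i\|^*$ and $M_n=\max_{k\le n}\Delta(0,k)$. The following version of the inequality of Hoffmann-Jørgensen (1974) uses blocking as in Bücher (2015) and quantile truncation as in Rio (1995).

**Lemma 3.** *For all $n\ge1$ and $x>0$,*

$$\mathbb P(M_n>5x)\le\mathbb P(M_n>x)^2+3n\eta(x).$$

*Proof.* Fix $u$ with $R(u)\le x$, and put $I=(n/x)\int_0^uQ$. By Markov's inequality, the event

$$G=\Big\{\sum_{i\le n}\big(\bar F(X_i)-Q(u)\big)_+\le x\Big\}$$

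has $\mathbb P(G^c)\le I$. Let $\ell=\lfloor x/Q(u)\rfloor$, or $\ell=n$ if $Q(u)=0$. On $G$, any $2\ell$ or fewer of $\bar F(X_1),\dots,\bar F(X_n)$ have sum at most $3x$.

Let $\tau$ be the first $k$ with $\Delta(0,k)>x$. For $j\ge1$ put

$$A_j=\{(j-1)\ell<\tau\le j\ell\wedge n\},\qquad B_j=\big\{\Delta((j+1)\ell,k)>x\text{ for some }(j+1)\ell<k\le n\big\}.$$

On $(G\cap A_j)\setminus B_j$, splitting the path at $\tau-1$ and $(j+1)\ell$ shows that $M_n\le x+3x+x$. Hence

$$\mathbb P(M_n>5x)\le I+\sum_j\mathbb P(A_j\cap B_j).$$

If $Q(u)=0$, all $B_j$ are empty. Otherwise at most $n/\ell$ of them are nonempty, $\alpha(\ell)\le u$, and $\ell\ge x/(2Q(u))$. Since $\mathbb P(B_j)\le\mathbb P(M_n>x)=\sum_i\mathbb P(A_i)$,

$$\sum_j\mathbb P(A_j\cap B_j)\le\mathbb P(M_n>x)^2+\frac{2nuQ(u)}x\le\mathbb P(M_n>x)^2+2I.$$

As $R$ is nonincreasing, the infimum of $I$ over the admissible $u$ is $n\eta(x)$. ∎

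**Theorem 3.** *Let assumptions 4 and 5 hold with $t_n=n^{-1/2}$, let $\alpha(n)\to0$, and let $p\ge1$. If*

$$\int_0^1\alpha^{-1}(u)^pQ(u)^{p+1}\,du<\infty,\tag{9}$$

*then $\mathbb E^*(\varepsilon^2N_\varepsilon)^p\to\mathbb EU^{2p}<\infty$, with $U$ as in Theorem 2.*

*Proof.* Condition (9) gives

$$\int_0^\infty x^p\eta(x)\,dx=\frac1p\int_0^1QR^p<\infty,\qquad\sup_{x>0}x^2\eta(x)\le\int_0^1QR<\infty.$$

By assumption 4 there is a $c_0$ with $\mathbb P(M_n>c_0\sqrt n)\le1/50$ for all $n$. Put $v_n(x)=x^2\mathbb P(M_n>x)/n$. Then $v_n\le25c_0^2$ on $(0,5c_0\sqrt n]$, and Lemma 3 gives $v_n(5x)\le v_n(x)/2+C$ for $x\ge c_0\sqrt n$. So $v_n(x)$ is bounded in both $n$ and $x$.

If $a\le b+c$ with $0\le a\le1$ and $b,c\ge0$, then $a^2\le b^2+2c$. Using this and the monotonicity of $\eta$, we iterate Lemma 3 and find, for each integer $k\ge0$,

$$\mathbb P(M_n>5^kx)\le(Cn/x^2)^{2^k}+3\cdot2^kn\eta(x).\tag{10}$$

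Let $\bar N_\varepsilon=\sup\{n:\Delta(0,n)>n\varepsilon\}$. It is measurable, and it is almost surely finite by the bound on $v_n$ and the Borel–Cantelli lemma along powers of two.

Fix $k$ with $2^k>p$. For $y\ge1$ and $\varepsilon\le1$, put $n_j=2^j\lceil y/\varepsilon^2\rceil$ and $x_j=5^{-k}\varepsilon n_j/2$. On $\{n_j/2\le\bar N_\varepsilon<n_j\}$ we have $M_{n_j}>5^kx_j$. Thus (10) gives

$$\begin{aligned}\mathbb E\big[(\varepsilon^2\bar N_\varepsilon)^p;\ \varepsilon^2\bar N_\varepsilon\ge y\big]&\le C\sum_{j\ge1}(\varepsilon^2n_j)^{p-2^k}+C\varepsilon^{p-1}\sum_{j\ge1}x_j^{p+1}\eta(x_j)\\&\le C'y^{p-2^k}+C'\int_{5^{-k}y/2}^\infty x^p\eta(x)\,dx.\end{aligned}$$

This tends to zero as $y\to\infty$, uniformly in $\varepsilon\le1$. By (8), where we may take $L\ge1$, we have $N_\varepsilon\le\bar N_{\varepsilon/L}$ for $\varepsilon<1$. So $(\varepsilon^2N_\varepsilon)^p$ has uniformly integrable measurable majorants. Theorem 2 and truncation finish the proof. ∎

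For iid data, (9) reads $P\bar F^{p+1}<\infty$. For bounded classes it holds if $\sum_nn^{p-1}\alpha(n)<\infty$. Conditions of this form are familiar from rates in the strong law for real variables (Baum and Katz, 1965; Berbee, 1987; Rio, 1995), and Hjort and Fenstad (1992) study moments of $N_\varepsilon$ for iid averages. Theorem 3 gives the exact limit for functionals, with no entropy or geometric condition added to assumption 4.

## 4. Sharpness of the conditions

Both counterexamples add a coboundary to an iid sequence, a device also used by Volný and Samek (2000) and Giraudo and Volný (2014).

The *tent* with centre $j$, half-width $l$ and slope $q$ is the function $i\mapsto q(l-|i-j|)_+$. Given a stationary random collection of tents, let $Y_i\ge0$ be their pointwise supremum. Take bounded symmetric iid variables $\xi_i$, independent of the tents, with partial sums $W_n$. Define

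$$X_i=\xi_i+Y_i-Y_{i-1},\qquad S_n=W_n+Y_n-Y_0.$$

The increment $|Y_i-Y_{i-1}|$ is at most the largest slope of a tent that is positive at $i$ or $i-1$. If

$$\max_{0\le i\le n}Y_i=o_{\mathbb P}(\sqrt n),\tag{11}$$

then $S_n$ inherits Donsker's invariance principle from $W_n$.

Our sequences will be integrable factors of iid sequences. They are therefore ergodic, and they have mean zero by (11) and the ergodic theorem. In this section $N_\varepsilon$ refers to the sample mean.

**Proposition 1.** *Let $\psi:(0,1)\to(0,\infty)$ be nonincreasing. There is a stationary ergodic sequence with $|X_i|\le2$, satisfying Donsker's invariance principle with unit variance, for which almost surely $N_\varepsilon\ge\psi(\varepsilon)$ for all small $\varepsilon$.*

*Proof.* Let $\xi_i=\pm1$. Choose integers with $h_1\ge2$, $h_{k+1}\ge h_k^3$ and $h_k\ge\psi(1/(8k+8))$. The *comb* of type $k$ anchored at $j\in\mathbb Z$ consists of the tents with slope one, half-width $h_k$ and centres $j+ikh_k$, for $1\le i\le h_k$. Include each comb independently, with probability $\lambda_k=k^{-3/2}h_k^{-2}$.

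Let $\pi_k(n)$ be the probability that some comb of type $k$ is positive somewhere in $[0,n]$. Counting individual tents gives

$$\pi_k(n)\le\lambda_kh_k(n+2h_k)\le3k^{-3/2}\qquad\text{if }h_k\ge n.$$

In particular $Y_0$ is almost surely finite. Counting anchors gives, for $\delta>0$,

$$\pi_k(n)\le\lambda_k(n+2kh_k^2)\le(2+\delta^{-2})k^{-1/2}\qquad\text{if }h_k>\delta\sqrt n.$$

For large $n$, at most one $k$ has $\delta\sqrt n<h_k<n$. Hence $\sum_{k:h_k>\delta\sqrt n}\pi_k(n)\to0$, which proves (11).

Exactly $kh_k^2$ anchors produce a tent of type $k$ centred in $(kh_k,2kh_k]$. The probability that there is no such tent for any $K<k\le2K$ is therefore at most $\exp(-\sqrt{K/2})$. So, almost surely, there is one for every large $K$.

Let $n$ be its centre. Eventually $|W_n|\le n^{2/3}=o(h_k)$, so $S_n>h_k/2$ and $S_n/n>1/(8K)$. For $1/(8K+8)<\varepsilon\le1/(8K)$ we conclude that $N_\varepsilon\ge n\ge h_K\ge\psi(\varepsilon)$. ∎

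With $\psi(\varepsilon)=\varepsilon^{-3}$, this sequence violates (7) while meeting every hypothesis of Theorems 1 and 2 except $\alpha(g)<1/4$. It must have $\alpha(n)=1/4$ for all $n$. Thus the one sequence of coefficients that assumption 1 excludes has to be excluded.

The next result shows that (9) is sharp for every prescribed mixing rate and tail.

**Proposition 2.** *Let $p\ge1$, let $b_n\downarrow0$ with $b_1>0$, and put $b^{-1}(u)=\min\{n\ge1:b_n\le u\}$. Let $q:(0,1)\to[0,\infty)$ be nonincreasing, with*

$$\int_0^1b^{-1}(u)^pq(u)^{p+1}\,du=\infty.$$

*There is a stationary real sequence with $\alpha(n)\le b_n$ and $Q\le q$, satisfying Donsker's invariance principle with positive variance, for which $\mathbb EN_\varepsilon^p=\infty$ for all small $\varepsilon$.*

*Proof.* Choose $0<u_0<\min(b_1,1)$ with $q(u_0)>0$. For $k\ge0$ put

$$u_k=2^{-k}u_0,\qquad l_k=\lfloor b^{-1}(u_k)/2\rfloor,\qquad q_k=q(u_k)/2,\qquad h_k=l_kq_k.$$

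Since $l_k\ge b^{-1}(u_k)/3$, monotonicity turns the divergent integral into $\sum_k(u_k/l_k)h_k^{p+1}=\infty$. We can choose $0\le\lambda_k\le u_k/(12l_k)$ such that

$$\sum_k\lambda_kh_k^{p+1}=\infty,\qquad\sum_{k:h_k>x}\lambda_k=o(x^{-2})\quad\text{as }x\to\infty.\tag{12}$$

Indeed, let $c_i$ be the sum of $u_kh_k^{p+1}/(12l_k)$ over the $k$ with $2^i\le h_k/h_0<2^{i+1}$. The $c_i$ are finite and have divergent sum. Choose $0\le c_i'\le c_i$ tending to zero with divergent sum, and let $\lambda_k=(c_i'/c_i)u_k/(12l_k)$ in the $i$th group.

Independently for each $k$ and each centre, include a tent of half-width $l_k$ and slope $q_k$ with probability $\lambda_k$. Let $\xi_i$ take each of the values $\pm q_0$ with probability $u_0/4$, and be zero otherwise. We shall use the bound

$$\sum_{k:u_k<u}2l_k\lambda_k\le u/3.\tag{13}$$

By (12) and (13), $\sum_{k:h_k>\delta\sqrt n}\lambda_k(n+2l_k)\to0$ for each $\delta>0$, which gives (11). Also $\mathbb E|Y_1-Y_0|\le2\sum_k\lambda_kh_k<\infty$.

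*The tail.* A slope above $q(u)/2$ requires $u_k<u$. So (13) gives $\mathbb P(|Y_1-Y_0|>q(u)/2)\le u/3$. Likewise $\mathbb P(|\xi_1|>q(u)/2)\le u/2$. Hence $Q\le q$.

*The mixing rate.* A tent can affect both $(X_i)_{i\le0}$ and $(X_i)_{i\ge n}$ only if it is positive at $0$ and at $n-1$. This requires $n<2l_k\le b^{-1}(u_k)$, and hence $u_k<b_n$. By (13), such a tent is present with probability at most $b_n/3$. Deleting these tents makes the past and the future independent. It changes each of $\mathbb P(A\cap B)$, $\mathbb P(A)$ and $\mathbb P(B)$ by at most $b_n/3$. Hence $\alpha(n)\le b_n$.

*The moment.* Let $\varepsilon\le q_0/6$ and $y_k=h_k/(6\varepsilon)\ge l_k$. Mark the possible tents of type $k$ with centres in $[y_k,2y_k)$. There are between $y_k/2$ and $2y_k$ of them, and they vanish at $0$. They are therefore independent of

$$G=\{Y_0=0\}\cap\{|W_n|\le2\varepsilon n\text{ for all }n\}.$$

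This event has positive probability, by (13), the strong law and $\mathbb P(\xi_1=0)>0$. On $G$, the presence of a marked tent of type $k$ with centre $n$ gives $S_n\ge h_k-2\varepsilon n>\varepsilon n$, and so $N_\varepsilon\ge y_k$.

Since $\sum_k\lambda_ky_k<\infty$, the probability $\pi$ that no marked tent is present is positive. A given marked tent of type $k$ is the only marked one present with probability at least $\pi\lambda_k$. Summing over these disjoint events,

$$\mathbb EN_\varepsilon^p\ge\tfrac12\pi\,\mathbb P(G)\sum_k\lambda_ky_k^{p+1}=\infty.\qquad∎$$

## 5. Further applications

### 5.1. Short memory, infinite variance and long memory

Consider the empirical distribution function of stationary random vectors with continuous margins and $\alpha(n)=O(n^{-a})$ for some $a>1$. Bücher (2015) proves that the sequential empirical process converges to a Kiefer process, which is assumption 4. So (2) holds, with the long-run covariance, for every functional satisfying assumption 5. By Theorem 3 the moments of order $1\le p<a$ converge too.

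For iid variables in the domain of attraction of a stable law with index $a\in(1,2)$, Skorokhod (1957) gives assumption 4 for the mean. Here $r=1-1/a$ and $\mathbb Z$ is a stable Lévy process. Hence

$$N_\varepsilon/n_\varepsilon\Rightarrow\Big(\sup_{s\ge1}|\mathbb Z_s|/s\Big)^{a/(a-1)}.$$

For symmetric stable variables this is the result of Hjort (2026). Theorem 2 extends it to every dependent sequence with the same invariance principle that satisfies assumption 1.

Standard fractional Gaussian noise with $1/2<H<1$ is ergodic, and its spectral density is comparable to $|\lambda|^{1-2H}$ on $[-\pi,\pi]$. By Helson and Szegő (1960), the largest correlation $\rho$ between linear functions of its past and its future is then below one. For Gaussian sequences this is also the maximal correlation over all square-integrable functions (Kolmogorov and Rozanov, 1960). Thus $\alpha(1)\le\rho/4<1/4$.

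Theorem 1.1 of Dehling and Taqqu (1989) gives assumption 4 for the empirical distribution function of this sequence. The rate is $t_n=n^{H-1}$, and $\mathbb Z_s(x)=-\varphi(x)B_H(s)$, where $\varphi$ is the standard normal density. Theorem 2 now proves (3).

### 5.2. The Grenander estimator

Theorem 1 also applies where H-differentiability fails. For a function $y$, let $\operatorname{sl}(y)$ be the left derivative at zero of its least concave majorant. Let $\mathbb S(s,h)$, for $s\ge0$ and $h\in\mathbb R$, be a Brownian sheet that is two-sided in $h$. The following is a last-error counterpart of the limit theorem of Prakasa Rao (1969).

**Corollary 1.** *Let the $X_i$ be iid with a nonincreasing density $f$ on $[0,\infty)$. Let $x_0>0$ satisfy $f(x_0)>0$ and $f'(x_0)<0$. Let $\hat\theta_n$ be the left derivative at $x_0$ of the least concave majorant of the empirical distribution function on $[0,\infty)$, and let $\theta=f(x_0)$. Then*

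$$\varepsilon^3N_\varepsilon\Rightarrow\tfrac12f(x_0)|f'(x_0)|\ \sup_{s\ge1}\big|\operatorname{sl}\big(h\mapsto\mathbb S(s,h)/s-h^2\big)\big|^3.$$

*Proof.* Put $t_m=m^{-1/3}$ and $c=|f'(x_0)|/2$. Let $F$ be the distribution function and $S_k(x)=\sum_{i\le k}(1\{X_i\le x\}-F(x))$. Define

$$\mathbb W_m(s,h)=t_m\big\{S_{\lfloor ms\rfloor}(x_0+t_mh)-S_{\lfloor ms\rfloor}(x_0)\big\},$$

$$d_m(h)=t_m^{-2}\big\{F(x_0+t_mh)-F(x_0)-\theta t_mh\big\},\qquad h\ge-x_0/t_m.$$

The functions $d_m$ are concave and nonpositive, and tend locally uniformly to $-ch^2$. Rescaling gives

$$(\hat\theta_n-\theta)/t_m=\operatorname{sl}\big(d_m+(m/n)\mathbb W_m(n/m,\cdot)\big).\tag{14}$$

On compact sets, $\mathbb W_m\Rightarrow\sqrt\theta\,\mathbb S$ by the central limit theorem for triangular arrays indexed by VC classes (VW, Theorem 2.11.1 and Lemma 2.11.6). Also $P(|X_1-x_0|\le t)\le Ct$ for all $t>0$. Doob's inequality and the VC maximal inequality (VW, Theorem 2.14.1) therefore give

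$$\mathbb E\sup_{s\le K,\,|h|\le\varrho}\mathbb W_m(s,h)^2\le C_K\varrho\qquad(\varrho>0).$$

Summing over dyadic $\varrho$ extends the convergence to the norm $\sup_{s\le K,h}|y(s,h)|/(1+|h|)$. In particular, this norm $\Xi_m$ of $\mathbb W_m$ is $O_{\mathbb P}(1)$.

For assumption 2, use the min–max formula

$$\operatorname{sl}(y)=\inf_{u<0}\sup_{v\ge0}\frac{y(v)-y(u)}{v-u}.$$

Take $u=-1$ for an upper bound and $v=1$ for a lower bound. For large $m$, the inequality $|y(h)|\le\xi(1+|h|)$ then implies $|\operatorname{sl}(d_m+y)|\le C+3\xi$. The version of (14) for a window $0\le i<j\le m$ yields

$$e(i,j)/t_m\le C+6\,\Xi_m\,m/(j-i).$$

So assumption 2 holds with $\beta=1$.

For assumption 3, note that $\operatorname{sl}(y)$ minimises the convex function $a\mapsto\sup_h\{y(h)-ah\}$. The minimiser is unique when the majorant is differentiable at zero.

Suppose that $y_m\to y$ in the weighted norm, with $y$ continuous. For fixed $\varrho$ and large $m$, concavity gives $d_m(h)\le-c\varrho|h|/2$ for $|h|\ge\varrho$. Hence the convex functions belonging to $d_m+y_m$ converge pointwise to the one belonging to $y(h)-ch^2$. Their minimisers converge if the limiting one is unique.

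For $y=\sqrt\theta\,\mathbb S(s,\cdot)/s$, uniqueness holds almost surely for all $s\in[1,K]$ at once. Indeed, the event $\{\min_{1\le s\le K}\mathbb S(s,h)>\sqrt h\}$ has the same positive probability for each $h>0$. By Blumenthal's zero–one law it occurs for arbitrarily small $h$. Each majorant is then strictly above its function at zero, and so is linear near zero.

Apply this to (14) along sequences with $n/m\to s\in[1,K]$. The extended continuous mapping theorem gives assumption 3 with

$$U_K=\sup_{1\le s\le K}\big|\operatorname{sl}\big(h\mapsto\sqrt\theta\,\mathbb S(s,h)/s-ch^2\big)\big|.$$

Brownian scaling in $h$ extracts the factor $(\theta c)^{1/3}$. Theorem 1 with $r=1/3$ completes the proof. ∎
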